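\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prp}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\clip}{clip}

\title{Exact minimax risk for the purity of a quantum state in quantum homodyne tomography with noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the purity $\int W_\rho^2$ of a light mode from $n$ homodyne measurements of efficiency $\eta$, when the Wigner function $W_\rho$ lies in the supersmooth class $\A(\alpha,r,L)$. Put $\gamma=(1-\eta)/(4\eta)$. For $0<r<2$ we prove that the minimax quadratic risk is equivalent to $\frac14L^2e^{-4\alpha T^r}$, where $2\gamma T^2+\frac52\alpha T^r=\log n$. For $r=2$ it is $n^{-8\alpha/(4\gamma+5\alpha)}$ up to logarithmic factors if $\alpha\le4\gamma/3$, and of order $1/n$ otherwise. The coefficient $5/2$ replaces the coefficient $2$ of one-dimensional deconvolution. As a consequence, the nonparametric rates previously announced for this problem cannot be attained when $r>1$.\\
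The results extend to states with a bounded moment of any order. We also construct an estimator that adapts to all $(\alpha,r,L)$, and we show that for $r<2$ adaptation costs exactly a factor $4$.
\end{abstract}
\textbf{AMS subject classifications:} 62G05, 62G20, 81V80.\\
\textbf{Key Words:} Adaptive estimation, deconvolution, exact constant, minimax risk, purity, quadratic functional, quantum homodyne tomography, Radon transform, Wigner function.

\section{Introduction}

The state of a mode of light is a positive operator $\rho$ of trace one on $\mathbb L_2(\R)$. It is determined by its Wigner function $W_\rho$, a real function on the plane which may change sign although its marginals in all directions are probability densities. The quantity
$$d^2=\int W_\rho^2=\frac1{2\pi}\Tr\rho^2$$
measures purity: it is at most $1/(2\pi)$, with equality only for pure states.

\paragraph{}
We estimate $d^2$ from noisy homodyne data over the class $\A(\alpha,r,L)$ defined in \eqref{class}. This problem was posed by M\'eziani (2006) \cite{Mez}, which is the closest earlier work.\footnote{All statements about \cite{Mez} refer to the arXiv text. We have not seen the journal version.} Write $\gamma=(1-\eta)/(4\eta)$, where $\eta$ is the detection efficiency. For $r<2$, Theorem 1 of \cite{Mez} places the minimax risk asymptotically between $1/16$ and $1$ times
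\begin{equation}\label{old}
\bar\varphi_n^2=L^2e^{-4\alpha\bar T^r},\qquad 2\gamma\bar T^2+2\alpha\bar T^r=\log n-(\log\log n)^2 .
\end{equation}
For $r=2$, that paper announces the rate $n^{-2\alpha/(\gamma+\alpha)}$ if $\alpha<\gamma$ and $1/n$ if $\alpha>\gamma$. Adaptation is treated for $r\le1$.

The upper bounds of \cite{Mez} contain a gap. The statistic used there does not involve the measured phases, and the computation of its mean (Section 8.1 of that paper) identifies the characteristic function of an observation with its conditional characteristic function given the phase. This is correct for phase invariant states, but not in general. We shall see that for $r>1$ no other estimator attains the announced nonparametric rates either.

\paragraph{}
The estimation of quadratic functionals by U-statistics is classical, see Bickel and Ritov (1988) \cite{BR}. Donoho and Nussbaum (1990) \cite{DN} studied minimax quadratic estimators with an additive constant, Laurent and Massart (2000) \cite{LM} obtained adaptation by maximizing penalized estimators, and Cai and Low (2005) \cite{CL} showed that quadratic estimators may be suboptimal. In the convolution model on the line, Butucea and Tsybakov (2007) \cite{BT} found exact constants for estimating a supersmooth density, and Butucea (2007) \cite{But} proved that \eqref{old} is the minimax rate for the integral of its square. Ingster, Sapatinas and Suslina (2011) \cite{ISS} studied signal detection from a noisy Radon transform.\\
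In noisy homodyne tomography, the Wigner function has been estimated at a point by Butucea, Gu\c{t}\u{a} and Artiles (2007) \cite{BGA}, and in sup-norm by Lounici, Meziani and Peyr\'e (2018) \cite{LMP}. The $\mathbb L_2$ results of Aubry, Butucea and Meziani (2009) \cite{ABM} and of Meziani (2008) \cite{Mez08} are upper bounds for states with exponentially decreasing matrix elements. Orlov and Markovich (2026) \cite{OM} gave upper bounds for several functionals, purity included, under light tail and smoothness conditions. The class $\A(\alpha,r,L)$ contains no tail condition, so its elements may be spread over an unknown and arbitrarily large part of the plane. To our knowledge, the minimax risk for the purity over this class has not been determined.

\paragraph{}
Our contributions are as follows. For every $0<r<2$ we find the exact asymptotics of the minimax risk. The constant is $1/4$, and the coefficient $2\alpha$ in the equation of \eqref{old} must be replaced by $5\alpha/2$. For $r=2$ we find the exact exponent of $n$, and the parametric zone starts at $\alpha=4\gamma/3$. Outside this zone we do not determine the power of $\log n$. If a moment of order $s$ is bounded, the coefficient $5/2$ becomes $2+1/(2+2s)$, so the correction persists for states of bounded energy. Finally, we adapt to all $(\alpha,r,L)$ and find the exact cost of adaptation for $r<2$.\\
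Our estimator first learns a region of the plane and then integrates a U-statistic over it. Its variance is controlled by the $\mathbb L_2$ argument that C\'ordoba (1977) \cite{Cor} used for the Kakeya maximal function. For the lower bound, we perturb a widely spread component of the state along lines passing near the origin, where a concentrated component hides the perturbation.

\paragraph{}
Sections \ref{s2} and \ref{s3} set up the model. Section \ref{s4} defines the estimator and bounds its bias and variance. The theorems are stated in Section \ref{s5} and illustrated in Section \ref{s6}. Sections \ref{s7}, \ref{s8} and \ref{s9} contain the proofs.

\section{Preliminaries}\label{s2}

\subsection{Definition}

For a class $\A$ of Wigner functions, the maximal risk of an estimator $\wh d_n^2$ and the minimax risk are
$$\Rk(\wh d_n^2;\A)=\sup_{W_\rho\in\A}\E_\rho|\wh d_n^2-d^2|^2,\qquad \Rk_n^*(\A)=\inf_{\wh d_n^2}\Rk(\wh d_n^2;\A).$$
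We put $\clip(x)=\max(-1,\min(x,1))$. Clipping an estimator does not increase its error, and bounds this error by $2$.

The letters $C,c$ denote positive constants which may change from line to line. They may depend on $\eta$, on the parameters of the class and on fixed auxiliary objects, but not on $n$, on the cut-off $T$ or on the unknown state. All $o(\cdot)$ terms are uniform over the class. We write $e_\phi=(\cos\phi,\sin\phi)$, $\wt f(w)=\int f(z)e^{iw\cdot z}dz$, and $|D|$ for the area of $D\subset\R^2$.

\subsection{Quantum Homodyne Tomography}

Let $\mathbf Q$ and $\mathbf P$ be the position and momentum operators. A homodyne detector set at the phase $\phi$ measures $\mathbf Q\cos\phi+\mathbf P\sin\phi$. The law of the ideal outcome is the marginal of $W_\rho$ in the direction $e_\phi$. Photon losses attenuate this outcome and add independent Gaussian noise to it. We refer to Leonhardt (1997) \cite{Leo} and to \cite{BGA} for the physics.

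\section{Statistical context}\label{s3}

\subsection{Problem formulation}

We observe i.i.d. pairs $(Y_i,\Phi_i)$, $1\le i\le n$, with
$$Y_i=\sqrt\eta\,X_i+\sqrt{(1-\eta)/2}\;\xi_i .$$
Here $0<\eta<1$ is known, $\Phi_i$ is uniform on $[0,\pi]$, $X_i$ is the ideal outcome at the phase $\Phi_i$, and $\xi_i$ is an independent standard Gaussian variable. With $Z_i=Y_i/\sqrt\eta$,
\begin{equation}\label{cf}
\E_\rho[e^{itZ_i}\mid\Phi_i=\phi]=\wt W_\rho(te_\phi)\,e^{-\gamma t^2},\qquad\gamma=\frac{1-\eta}{4\eta}.
\end{equation}
The conditional density of $Z_i$ is bounded by $(4\pi\gamma)^{-1/2}$. Each observation defines a line in the plane, and
$$u_i(z)=z\cdot e_{\Phi_i}-Z_i$$
is the signed distance from $z$ to this line. For $\alpha,L>0$ and $0<r\le2$, the class of \cite{BGA,Mez} is
\begin{equation}\label{class}
\A(\alpha,r,L)=\{W_\rho:\|W_\rho\|_{\alpha,r}^2\le L\},\qquad
\|f\|_{\alpha,r}^2=\frac1{4\pi^2}\int|\wt f(w)|^2e^{2\alpha|w|^r}dw .
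\end{equation}

Let $G_a$ be the Gaussian density on $\R^2$ with $\wt G_a(w)=e^{-a|w|^2}$. The Husimi function $H_\rho=W_\rho*G_{1/4}$ is a probability density. For $s\ge0$ and $M>0$ we define
$$m_s(\rho)=\int|z|^sH_\rho(z)dz,\qquad \A_s=\{W_\rho\in\A(\alpha,r,L):m_s(\rho)\le M\}.$$
For instance, $m_2(\rho)/2-1$ is the mean photon number. We always assume that
\begin{equation}\label{slater}
\text{some state satisfies }\|W_\rho\|_{\alpha,r}^2<L\text{ and }m_s(\rho)<M,
\end{equation}
and we put
$$L_0=\inf\{\|W_\rho\|_{\alpha,r}^2:m_s(\rho)\le M\}<L,\qquad\kappa=2+\frac1{2+2s}.$$
The main case is $s=0$, $M=2$, where the moment condition is void. For $a\ge1/4$, $G_a$ is the Wigner function of a thermal state, and $\|G_a\|_{\alpha,r}\to0$ as $a\to\infty$. So in this case \eqref{slater} holds, and
$$\A_0=\A(\alpha,r,L),\qquad L_0=0,\qquad\kappa=5/2 .$$

\subsection{Properties of Wigner functions}

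\paragraph{Fourier transforms and coherent states}
We use the following standard facts, see \cite{Fol,Leo}. We have $\wt W_\rho(w)=\Tr(\rho\,\mathbf U(w))$, where $\mathbf U(w)f(x)=e^{iw_1(x+w_2/2)}f(x+w_2)$. The map $\rho\mapsto W_\rho$ extends to a linear bijection from the self-adjoint Hilbert--Schmidt operators onto the real functions of $\mathbb L_2(\R^2)$, and
\begin{equation}\label{moyal}
\Tr(\rho\tau)=2\pi\int W_\rho W_\tau .
\end{equation}
If $W_\tau$ is a Schwartz function, then $\tau$ is of trace class and $\Tr\tau=\wt W_\tau(0)$. For $z=(q,p)$, the coherent vector $\psi_z(x)=\pi^{-1/4}e^{ipx-(x-q)^2/2}$ has Wigner function $G_{1/4}(\cdot-z)$. Moreover
\begin{equation}\label{coh}
H_\rho(z)=\frac1{2\pi}\langle\psi_z,\rho\psi_z\rangle,\qquad\frac1{2\pi}\int|\psi_z\rangle\langle\psi_z|\,dz=\mathrm{Id}.
\end{equation}

\paragraph{A positive majorant}
Put $k=3+\lceil s/2\rceil$. Let $\omega$ be the probability density on $\R^2$ proportional to $(1+|z|^2)^{-k}$, and let $\omega_R(z)=R^{-2}\omega(z/R)$. The moments of $\omega$ of orders $3$ and $s$ are finite. For fixed $a>0$ and all $R\ge1$,
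\begin{equation}\label{omega}
\omega_R\le C\,G_a*\omega_R,\qquad\omega*\omega_R\le C\omega_R .
\end{equation}
The first inequality holds because $\omega_R(z-y)\ge c\,\omega_R(z)$ for $|y|\le1$. For the second, bound the convolution by $\omega_R(0)$ if $|z|\le R$, and by $\omega(z/2)+\omega_R(z/2)$ if $|z|>R$.

Fix a smooth function $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $T\ge1$ put $\chi_T(w)=\chi(|w|^2-T^2)$, and define $W_{\rho,T}$ by $\wt W_{\rho,T}=\chi_T\wt W_\rho$. The next lemma serves in both the upper and the lower bounds. It is proved in Section \ref{s8}.

\begin{lm}\label{dom}
For every state $\rho$ and every $T\ge1$, we have $|W_{\rho,T}|\le CT^{2k+2}\,\omega*H_\rho$ on $\R^2$.
\end{lm}

\section{Estimation procedure}\label{s4}

\subsection{Kernel estimator}

We need three functions on the line:
\begin{gather*}
K_T(u)=\frac1{4\pi}\int|t|e^{\gamma t^2}\chi(t^2-T^2)e^{-itu}dt,\\
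K_*(u)=\frac1{4\pi}\int|t|\,\wt\omega(te_0)e^{-t^2/4}e^{-itu}dt,\qquad b(u)=\frac1{1+u^2}.
\end{gather*}
The first is the kernel of \cite{BGA} with a smooth cut-off. By \eqref{cf} and Fourier inversion in polar coordinates,
\begin{equation}\label{means}
\E_\rho K_T(u_1(z))=W_{\rho,T}(z),\qquad\E_\rho K_*(u_1(z))=S(z):=\omega*G_\gamma*H_\rho(z).
\end{equation}
We also put $v(z)=\E_\rho b(u_1(z))$. The function $|t|e^{\gamma t^2}\chi(t^2-T^2)$ and its second distributional derivative have total mass at most $CT^2e^{\gamma T^2}$. Hence
\begin{equation}\label{Kbound}
|K_T(u)|\le CT^2e^{\gamma T^2}b(u).
\end{equation}
To a cut-off $T\ge1$ we attach an accuracy and a radius,
\begin{equation}\label{eps}
\eps_T=\big(e^{2\gamma T^2}/n\big)^{2/\kappa},\qquad R_T=\eps_T^{-1/(2+2s)}.
\end{equation}
We call $T$ \emph{admissible} if $n^{-3/5}\le\eps_T\le1$. Since $2<\kappa\le5/2$, an admissible $T$ satisfies
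\begin{equation}\label{adm}
n^{1/4}\le e^{2\gamma T^2}\le n\eps_T\le n,\qquad 1\le R_T^{3+2s}\le n^{9/10}.
\end{equation}
In particular $T^2$ is of order $\log n$.

\begin{defi}
Let $n_0=\lceil n/\log n\rceil$. From the first $n_0$ observations compute
$$\wh S(z)=\frac1{n_0}\sum_{i\le n_0}K_*(u_i(z)),\qquad\wh v(z)=\frac1{n_0}\sum_{i\le n_0}b(u_i(z)),$$
and the open set
$$\wh D_T=\{z:\wh S(z)>R_T^{-2-s}\}\cup\{z:\wh v(z)>R_T^{-1}\}.$$
\end{defi}

Thus a point is kept if the state seems to have mass near it, or if so many lines pass near it that $\wh S$ is unreliable there.

\begin{defi}
For $I\subset\{n_0+1,\dots,n\}$ of cardinality $m\ge2$, put
$$U_T(I)=\frac1{m(m-1)}\sum_{i\ne j\in I}\int_{\wh D_T}K_T(u_i(z))K_T(u_j(z))\,dz .$$
We write $U_T$ when $I=\{n_0+1,\dots,n\}$.
\end{defi}

By \eqref{Kbound}, the integrals converge whenever no two lines are parallel, hence almost surely.

\subsection{Bias-variance decomposition}

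We denote by $\E'$ and $\Var'$ the mean and variance given the first $n_0$ observations. Define the nondecreasing function
$$\Lambda(T)=\max\{te^{2\gamma t^2-2\alpha t^r}:0\le t\le\sqrt{T^2+1}\}.$$
The function being maximized is bounded if $r=2$ and $\alpha>\gamma$, and is eventually increasing otherwise. So by \eqref{adm}, for admissible $T$,
\begin{equation}\label{Lam}
\Lambda(T)/n\le C\big(1/n+T\eps_Te^{-2\alpha T^r}\big).
\end{equation}

\begin{prp}\label{prop}
Let $n$ be large and $W_\rho\in\A_s$. There is an event $\Omega_n$ of probability at least $1-n^{-2}$, determined by the first $n_0$ observations, on which the following bounds hold for all admissible $T$ and all $I$ as above:
\begin{gather}
0\le d^2-\E'U_T(I)\le(L-L_0+o(1))e^{-2\alpha T^r}+C(\log n)^{2k+2}\eps_T,\label{bias}\\
\Var'U_T(I)\le C\frac{n^2}{m^2}(\log n)^{2k+3}\eps_T^2+C\frac{\Lambda(T)}m.\label{var}
\end{gather}
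\end{prp}

The proof is in Section \ref{s8}.

\section{Main results}\label{s5}

Throughout, $0<\eta<1$, $s\ge0$, and \eqref{slater} holds. Define $T_n>0$, $\varphi_n$ and $\beta$ by
\begin{equation}\label{rate}
2\gamma T_n^2+\kappa\alpha T_n^r=\log n,\qquad\varphi_n=(L-L_0)e^{-2\alpha T_n^r},\qquad\beta=\frac{4\alpha}{2\gamma+\kappa\alpha}.
\end{equation}
Recall that $\kappa=5/2$ and $L_0=0$ for $\A_0=\A(\alpha,r,L)$. The first theorem covers the nonparametric regimes, and the second the parametric one.

\begin{thm}\label{th1}
\begin{enumerate}
\item If $0<r<2$, then
$$\lim_{n\to\infty}\varphi_n^{-2}\,\Rk_n^*(\A_s)=\frac14 .$$
The limit is attained by $\clip(U_T+\varphi_n/2)$, where $T$ solves
\begin{equation}\label{Tminus}
2\gamma T^2+\kappa\alpha T^r=\log n-(\log\log n)^2 .
\end{equation}
\item If $r=2$ and $\beta\le1$, then for large $n$
$$(\log n)^{-C}n^{-\beta}\le\Rk_n^*(\A_s)\le(\log n)^Cn^{-\beta}.$$
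The upper bound is attained by $\clip(U_{T_n})$.
\end{enumerate}
\end{thm}

For a function $F$ on $\R^2$ put
\begin{equation}\label{Psi}
\Psi[F](x,\phi)=\frac1{4\pi}\int|t|e^{\gamma t^2}\,\overline{F(te_\phi)}\,e^{itx}dt .
\end{equation}

\begin{thm}\label{th2}
If $r=2$ and $\beta>1$, then $c/n\le\Rk_n^*(\A_s)\le C/n$ for large $n$. The upper bound is attained by $\clip(U_T)$, where $T$ is defined by $\eps_T^2=n^{-\min(\beta,6/5)}$. Moreover, for each $W_\rho\in\A_s$,
$$\sqrt n\,(\clip(U_T)-d^2)\to\mathcal N\big(0,\,4\Var_\rho\Psi[\wt W_\rho](Z_1,\Phi_1)\big)\quad\text{in law.}$$
\end{thm}

\begin{rmq}
Let us compare with \eqref{old} when $s=0$. For $r<2$, subtracting the equations for $\bar T$ and $T_n$ and using the mean value theorem gives $\bar T^r-T_n^r\sim\frac{r\alpha}{8\gamma}T_n^{2r-2}$. Therefore
$$\frac{\Rk_n^*(\A(\alpha,r,L))}{\bar\varphi_n^2}=\Big(\frac14+o(1)\Big)\exp\Big\{(1+o(1))\frac{r\alpha^2}{2\gamma}\Big(\frac{\log n}{2\gamma}\Big)^{r-1}\Big\}.$$
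This ratio tends to $1/4$ if $r<1$, to $\frac14e^{\alpha^2/(2\gamma)}$ if $r=1$, and to infinity if $1<r<2$. For $r=2$ and $\alpha<4\gamma/3$, the minimax risk exceeds the rates announced in \cite{Mez} by a power of $n$. In particular, it is not parametric when $\gamma<\alpha<4\gamma/3$.
\end{rmq}

We now remove the dependence on $(\alpha,r,L,M)$. Form $B=\lceil24\log n\rceil$ disjoint subsets $I_1,\dots,I_B$ of $\{n_0+1,\dots,n\}$, each of size $\lfloor(n-n_0)/B\rfloor$. Let $\bar U_T$ be a median of $U_T(I_1),\dots,U_T(I_B)$, and let $\mathcal T$ be the set of admissible $T$ for which $T^2$ is an integer. Define
$$d_{\rm ad}^2=\clip\Big(\max_{T\in\mathcal T}\{\bar U_T-\pen(T)\}\Big),\qquad\pen(T)=(\log n)^{2k+3}\eps_T .$$
This combines the penalized maximum of \cite{LM} with the median device of Nemirovsky and Yudin (1983) \cite{NY}. It depends only on $\eta$ and $s$.

\begin{thm}\label{th3}
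\begin{enumerate}
\item For all $\alpha,L,M$ satisfying \eqref{slater},
\begin{align*}
\Rk(d_{\rm ad}^2;\A_s)&\le(1+o(1))\varphi_n^2&&\text{if }0<r<2,\\
\Rk(d_{\rm ad}^2;\A_s)&\le(\log n)^Cn^{-\min(\beta,1)}&&\text{if }r=2\text{ and $n$ is large}.
\end{align*}
\item Let $s=0$ and $0<r<2$. If $\wh d_n^2$ is minimax up to a constant factor on $\A(2\alpha,r,L')$ for every $L'>0$, then
$$\liminf_{n\to\infty}\varphi_n^{-2}\,\Rk(\wh d_n^2;\A(\alpha,r,L))\ge1 .$$
\end{enumerate}
\end{thm}

Hence, on the scale of the classes $\A(\alpha,r,L)$ with $r<2$, adaptation multiplies the asymptotic risk by exactly $4$. The upper bounds are proved in Section \ref{s7}, the asymptotic normality in Section \ref{s83}, and the lower bounds in Section \ref{s9}.

\section{Examples}\label{s6}

The vacuum, number, coherent and Schr\"odinger cat states satisfy $|\wt W_\rho(w)|\le Ce^{-|w|^2/4+C|w|}$ and have finite moments of all orders. Each of them belongs to $\A_s$ with $r=2$, for any $\alpha<1/4$, any $s$, and suitable $L,M$. The condition $\beta>1$ reads $\eta>1/(1+2(4-\kappa)\alpha)$. Table \ref{tab} gives its values. The exponent and the threshold announced in \cite{Mez} appear in the limit $s\to\infty$.

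\begin{table}[htbp]
\centering
\caption{Exponents and parametric zones for $r=2$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lllll}
\hline
Constraint&$\kappa$&$\beta$&Rate $1/n$ if&Limit as $\alpha\to1/4$\\
\hline
none ($s=0$)&$5/2$&$\frac{8\alpha}{4\gamma+5\alpha}$&$\eta>\frac1{1+3\alpha}$&$4/7$\\
energy ($s=2$)&$13/6$&$\frac{24\alpha}{12\gamma+13\alpha}$&$\eta>\frac3{3+11\alpha}$&$12/23$\\
$s\to\infty$&$2$&$\frac{2\alpha}{\gamma+\alpha}$&$\eta>\frac1{1+4\alpha}$&$1/2$\\
\hline
\end{tabular}
\end{table}

\section{Proof of the upper bounds of theorems}\label{s7}

Since the estimators are clipped, the complement of $\Omega_n$ contributes at most $4n^{-2}$ to the risk. We therefore work on $\Omega_n$.

\paragraph{Upper bound in Theorem \ref{th1}, $r<2$}
The shift by $(\log\log n)^2$ in \eqref{Tminus} is taken from \cite{BT}. If $T$ solves the equation for $T_n$ with $\log n+O((\log\log n)^2)$ on the right, the mean value theorem gives
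\begin{equation}\label{shift}
T^r-T_n^r=O\big((\log\log n)^2(\log n)^{r/2-1}\big)=o(1).
\end{equation}
For the solution of \eqref{Tminus} we have $\eps_T=e^{-2\alpha T^r}e^{-2(\log\log n)^2/\kappa}$. Thus $T$ is admissible for large $n$, and $(\log n)^C\eps_T=o(\varphi_n)$ for every $C$. By \eqref{bias},
$$0\le d^2-\E'U_T\le(1+o(1))\varphi_n .$$
So the conditional bias of $U_T+\varphi_n/2$ is at most $(1/2+o(1))\varphi_n$ in absolute value. By \eqref{var} and \eqref{Lam}, its conditional variance is $o(\varphi_n^2)$. The risk is thus at most $(1/4+o(1))\varphi_n^2$.

\paragraph{Upper bound in Theorem \ref{th1}, $r=2$}
Here $\eps_{T_n}=e^{-2\alpha T_n^2}=n^{-\beta/2}$, and $T_n$ is admissible because $\beta\le1$. Proposition \ref{prop} and \eqref{Lam} bound the risk by $C(\log n)^{4k+4}n^{-\beta}$.

\paragraph{Upper bound in Theorem \ref{th2}}
The chosen $T$ is admissible and $\eps_T\ge\eps_{T_n}$. Hence $T\ge T_n$ and $e^{-2\alpha T^2}\le\eps_T$. Also $(\log n)^C\eps_T^2=o(1/n)$ for every $C$. Finally $\beta>1$ and $\kappa>2$ imply $\alpha>\gamma$, so $\Lambda$ is bounded. By Proposition \ref{prop}, the squared bias is $o(1/n)$ and the variance is $O(1/n)$.

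\paragraph{Upper bound in Theorem \ref{th3}}
Let $\mu_T$ and $\varsigma_T$ be the conditional mean and standard deviation of $U_T(I_1)$. By Chebyshev's inequality, each $U_T(I_j)$ is within $2\varsigma_T$ of $\mu_T$ with conditional probability at least $3/4$. By Hoeffding's inequality, $|\bar U_T-\mu_T|\le2\varsigma_T$ except with probability $e^{-B/8}\le n^{-3}$. As $\mathcal T$ has $O(\log n)$ elements, we may assume that this holds for all $T\in\mathcal T$.

Let $T_0$ be the cut-off used above for the class under consideration, and let $T_*=\lceil T_0^2\rceil^{1/2}$. Then $\eps_{T_0}\le\eps_{T_*}\le C\eps_{T_0}$, and $T_*\in\mathcal T$ for large $n$. For $T\in\mathcal T$ put $T'=\max(T,T_*)$. Using $\Lambda(T)\le\Lambda(T')$, \eqref{Lam} and $\sqrt{xy}\le x+y$, we get
$$\Big(\frac{\Lambda(T)\log n}n\Big)^{1/2}\le C\Big(\frac{\log n}n\Big)^{1/2}+C(\log n)^3\eps_{T'}+\frac{Ce^{-2\alpha T_*^r}}{\log n}.$$
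The blocks satisfy $n/m\le C\log n$. So for large $n$, \eqref{var} gives $2\varsigma_T\le\pen(T)+\delta_n$ for all $T\in\mathcal T$, where
$$\delta_n=\pen(T_*)+C\Big(\frac{\log n}n\Big)^{1/2}+\frac{Ce^{-2\alpha T_*^r}}{\log n}.$$
Since $\mu_T\le d^2$, every term $\bar U_T-\pen(T)$ is at most $d^2+\delta_n$. The term $T=T_*$ is at least $\mu_{T_*}-2\pen(T_*)-\delta_n$. With \eqref{bias}, this yields
$$|d_{\rm ad}^2-d^2|\le(L-L_0+o(1))e^{-2\alpha T_0^r}+4\delta_n .$$
For $r<2$ the right side is $(1+o(1))\varphi_n$. For $r=2$ it is at most $(\log n)^Cn^{-\min(\beta,1)/2}$. \qed

\section{Proof of Proposition \ref{prop}}\label{s8}

\paragraph{Main tools}
We first prove Lemma \ref{dom}. The argument is the usual almost diagonalization of a Weyl operator by coherent states, see Gr\"ochenig (2006) \cite{Gro}, with the dependence on $T$ made explicit.

\begin{proof}[Proof of Lemma \ref{dom}]
By the spectral decomposition of $\rho$ we may assume that $\rho=|\psi\rangle\langle\psi|$. Then
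$$W_{\rho,T}(z)=\langle\psi,\mathbf A\psi\rangle,\qquad\mathbf A=\frac1{4\pi^2}\int\chi_T(w)e^{-iw\cdot z}\mathbf U(w)dw .$$
For $x,y\in\R^2$, a Gaussian integration gives
$$\langle\psi_x,\mathbf U(w)\psi_y\rangle=e^{i\vartheta}e^{iw\cdot(x+y)/2}e^{-|w-w_0|^2/4},\qquad w_0=(x_2-y_2,\,y_1-x_1),$$
where $\vartheta$ is real and does not depend on $w$. The function $\chi_T$ is supported in $|w|\le2T$, and its derivatives of order $j$ are $O(T^j)$. Hence
$$\int\Big|(1-T^{-2}\nabla^2)^{2k}\big[\chi_Te^{-|w-w_0|^2/4}\big]\Big|dw\le C\!\!\int_{|w|\le2T}\!\!e^{-|w-w_0|^2/8}dw\le C\Big(1+\frac{|w_0|^2}{T^2}\Big)^{-2k}.$$
Put $q(x)=(1+|x-z|^2/T^2)^{-k}$. Integration by parts gives
$$|\langle\psi_x,\mathbf A\psi_y\rangle|\le C\Big(1+\frac{|\frac{x+y}2-z|^2}{T^2}\Big)^{-2k}\Big(1+\frac{|x-y|^2}{T^2}\Big)^{-2k}\le Cq(x)q(y).$$
We insert the resolution of the identity \eqref{coh} on both sides of $\mathbf A$ and apply the Cauchy--Schwarz inequality:
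$$|W_{\rho,T}(z)|\le C\Big(\int q\sqrt{H_\rho}\Big)^2\le C\int q\int qH_\rho .$$
It remains to note that $\int q\le CT^2$ and $q(x)\le CT^{2k}\omega(z-x)$.
\end{proof}

The next lemma is a form of C\'ordoba's argument \cite{Cor}. The bound depends on the area of $D$ and not on its diameter.

\begin{lm}\label{kak}
Let $D$ be a Borel set of area $N<\infty$, and let $\Xi=\int_Db(u_1(z))b(u_2(z))dz$. For every state,
$$\int_Dv\le C\sqrt{N\log(2+N)},\qquad\E_\rho\Xi^2\le C\sqrt{N\log(2+N)} .$$
\end{lm}

\begin{proof}
Put $\mu=\int_Db(u_1(z))dz\le N$. The change of variables $z\mapsto(u_1(z),u_2(z))$ and the bound $b\le1$ show that
$$\Xi\le\min\big(\mu,\ \pi^2/|\sin(\Phi_1-\Phi_2)|\big).$$
The phase $\Phi_2$ is uniform and independent of $(\mu,\Phi_1)$. Integrating over it gives $\E_\rho\Xi\le C\log(2+N)$ and $\E_\rho\Xi^2\le C\E_\rho\mu$. Finally
$$\E_\rho\mu=\int_Dv\le\Big(N\int_Dv^2\Big)^{1/2}=(N\,\E_\rho\Xi)^{1/2}.\qedhere$$
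\end{proof}

We also use the relative deviation inequalities of Vapnik and Chervonenkis, see \cite[Theorem 5.1]{BBL}. Let $P_m$ be the empirical measure of $m$ independent variables of law $P$, and let $\mathcal F$ be a class of sets with growth function $\Pi$. For $x>0$, each of the events
$$\sup_{F\in\mathcal F}\frac{P(F)-P_m(F)}{\sqrt{P(F)}}>x,\qquad\sup_{F\in\mathcal F}\frac{P_m(F)-P(F)}{\sqrt{P_m(F)}}>x$$
has probability at most $4\Pi(2m)e^{-mx^2/4}$.

\begin{lm}\label{loc}
Let $n$ be large and $W_\rho\in\A_s$. There is an event $\Omega_n$ of probability at least $1-n^{-2}$, determined by the first $n_0$ observations, on which every admissible $T$ satisfies
$$|\wh D_T|\le CR_T^2\log n,\qquad\int_{\R^2\setminus\wh D_T}W_{\rho,T}^2\le C(\log n)^{2k+2}\eps_T .$$
\end{lm}

\begin{proof}
\emph{Uniform deviations.} Let $P$ be the law of $(Z_1,\Phi_1)$, and let $F_{z,u}=\{(x,\phi):|z\cdot e_\phi-x|\le u\}$. In the variables $(x,\cos\phi,\sin\phi)$, these sets are intersections of two half-spaces of $\R^3$, so $\Pi(m)\le(m+1)^8$. Put $\nu=(\log n)/n_0$. By the inequalities above, with probability at least $1-n^{-2}$ we have $|\sqrt{P_{n_0}(F_{z,u})}-\sqrt{P(F_{z,u})}|\le C\sqrt\nu$ for all $z,u$. Call this event $\Omega_n$. On it,
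$$|P_{n_0}(F_{z,u})-P(F_{z,u})|\le C\Big(\sqrt{\nu P(F_{z,u})}+\nu\Big).$$

The kernel $K_*$ is even and smooth, and it vanishes at infinity. The third distributional derivative of $t|t|\wt\omega(te_0)e^{-t^2/4}$ is a finite measure, so $K_*'(u)=O(|u|^{-3})$. Since $K_*'(0)=0$, it follows that $|K_*'|\le C|b'|$. For $K=K_*$ and $K=b$, write $K(y)=-\int_0^\infty K'(u)\mathbf 1\{|y|\le u\}du$. The measure $|b'(u)|du$ is a probability on $(0,\infty)$, and $v(z)=\int_0^\infty P(F_{z,u})|b'(u)|du$. Jensen's inequality therefore gives, on $\Omega_n$ and for all $z$,
\begin{equation}\label{dev}
|\wh S(z)-S(z)|+|\wh v(z)-v(z)|\le C\big(\sqrt{\nu v(z)}+\nu\big).
\end{equation}

\emph{Comparison with level sets.} Write $R=R_T$ and $\ell=R^{-2-s}$. By \eqref{adm}, $\nu=o(R^{-3-2s})$ uniformly in $T$. So \eqref{dev} gives $|\wh v-v|\le v/4+o(1/R)$. For large $n$, it follows that $\wh v\le1/R$ implies $v\le2/R$, and that $v\le1/(2R)$ implies $\wh v\le1/R$. Moreover $|\wh S-S|\le\ell/2$ at every point where $v\le2/R$. Consequently
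$$\{S>2\ell\}\subset\wh D_T\subset\{S>\ell/2\}\cup\{v>1/(2R)\}.$$

\emph{Area.} The probability density $S$ satisfies $\int|z|^sS\le C$, so $\int_{|z|>R}S\le CR^{-s}$. Hence $|\{S>\ell/2\}|\le\pi R^2+CR^{-s}/\ell\le CR^2$. If $D\subset\{v>1/(2R)\}$ has finite area $N$, Lemma \ref{kak} gives $N\le CR^2\log(2+N)$, and so $N\le CR^2\log(2+R)$. This proves the first bound.

\emph{Remainder.} Splitting the integral at $|z|=R$, we find
$$\int_{\R^2\setminus\wh D_T}S^2\le4\pi R^2\ell^2+C\ell R^{-s}\le CR^{-2-2s}=C\eps_T .$$
Lemma \ref{dom} and \eqref{omega} give $W_{\rho,T}^2\le C(\log n)^{2k+2}S^2$, and the second bound follows.
\end{proof}

In the rest of this section we work on $\Omega_n$ and write $D=\wh D_T$ and $f=W_{\rho,T}$.

\subsection{Proof of \eqref{bias}}

By \eqref{means}, $\E'U_T(I)=\int_Df^2$. Plancherel's formula gives
$$d^2-\E'U_T(I)=\frac1{4\pi^2}\int(1-\chi_T^2)|\wt W_\rho|^2+\int_{\R^2\setminus D}f^2\ge0 .$$
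Lemma \ref{loc} bounds the second term. The first is at most $(L-\mathcal I_T(\rho))e^{-2\alpha T^r}$, where
$$\mathcal I_T(\rho)=\frac1{4\pi^2}\int_{|w|\le T}|\wt W_\rho(w)|^2e^{2\alpha|w|^r}dw .$$
This proves \eqref{bias} if $s=0$.

For $s>0$ we must show that $\mathcal I_T\ge L_0-o(1)$ as $T\to\infty$, uniformly on $\mathcal K=\{\rho:m_s(\rho)\le M\}$. In the number basis,
$$m_s(\rho)=\sum_j\rho_{jj}\,2^{s/2}\,\Gamma(j+1+s/2)/j!,$$
and the weights tend to infinity. Truncating the matrix $\rho$ to indices at most $j$ changes it by at most $2(\sum_{i>j}\rho_{ii})^{1/2}$ in trace norm, which tends to $0$ uniformly on $\mathcal K$. As $\mathcal K$ is closed by Fatou's lemma, it is compact in trace norm. The functions $\mathcal I_T$ are continuous on $\mathcal K$ and increase to $\|W_\rho\|_{\alpha,r}^2\ge L_0$. For $L'<L_0$, the compact sets $\mathcal K\cap\{\mathcal I_T\le L'\}$ thus decrease to the empty set, so they are empty for large $T$. \qed

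\subsection{Proof of \eqref{var}}

Let $h$ be the kernel of the U-statistic $U_T(I)$, and let $h_1$ be its mean with respect to one argument. Hoeffding's decomposition gives
$$\Var'U_T(I)\le\frac4m\E'h_1^2+\frac2{m(m-1)}\E'h^2 .$$
By \eqref{Kbound} and Lemmas \ref{kak} and \ref{loc},
\begin{equation}\label{deg}
\E'h^2\le CT^8e^{4\gamma T^2}R_T\log n\le Cn^2(\log n)^5\eps_T^2 ,
\end{equation}
because $e^{4\gamma T^2}R_T=n^2\eps_T^{\kappa-1/(2+2s)}=n^2\eps_T^2$.

Next, with the notation \eqref{Psi},
$$h_1(x,\phi)=\int_Df(z)K_T(z\cdot e_\phi-x)dz=\Psi\big[\chi_T^2\wt W_\rho-\chi_T\wt{f_0}\big](x,\phi),\qquad f_0=f\mathbf 1_{\R^2\setminus D}.$$
The conditional density of $Z_1$ is bounded. Plancherel's formula in $x$, followed by polar coordinates, therefore gives
\begin{equation}\label{planch}
\E_\rho|\Psi[F](Z_1,\Phi_1)|^2\le C\int|w|e^{2\gamma|w|^2}|F(w)|^2dw .
\end{equation}
For $F=\chi_T^2\wt W_\rho$ the right side is at most $C\Lambda(T)$. For $F=\chi_T\wt{f_0}$, Lemma \ref{loc} and \eqref{adm} bound it by
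\begin{equation}\label{lin}
CTe^{2\gamma T^2}\|f_0\|_2^2\le Cn(\log n)^{2k+3}\eps_T^2 .
\end{equation}
Since $m\le n$ and $2k+3\ge5$, these bounds prove \eqref{var}. \qed

\subsection{The asymptotic normality}\label{s83}

Fix a state in the setting of Theorem \ref{th2}, and let $m=n-n_0\sim n$. We saw in Section \ref{s7} that $\alpha>\gamma$, that the bias is $o(n^{-1/2})$, and that $n(\log n)^C\eps_T^2\to0$ for every $C$. By \eqref{deg}, the degenerate part of $U_T$ has conditional variance $o(1/n)$. By \eqref{planch} and \eqref{lin},
$$\E'\big|h_1-\Psi[\wt W_\rho]\big|^2\le C\int_{|w|>T}|w|e^{2\gamma|w|^2}|\wt W_\rho|^2dw+o(1)\to0 .$$
Hence, with $\Psi_i=\Psi[\wt W_\rho](Z_i,\Phi_i)$,
$$U_T-d^2=\frac2m\sum_{i>n_0}(\Psi_i-\E_\rho\Psi_i)+o_P(n^{-1/2}).$$
The $\Psi_i$ are real and i.i.d., and they are square integrable by \eqref{planch}. The central limit theorem applies. Clipping has no effect on the limit, since $|d^2|<1$. \qed

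\section{Proofs of lower bounds}\label{s9}

We test one state $\rho_0$ against a mixture of states $\rho_\zeta$ indexed by signs, following Ingster's method \cite{IS}. As in \cite{BT,BGA,Mez}, the perturbation lives on a thin shell of frequencies, and the law of the data under $\rho_0$ has polynomial tails. The new features are that $\rho_0$ has two spatial scales and that the perturbation oscillates rapidly along the shell.

Fix $0<\lambda<L-L_0$. With constants $c_1,c_2>0$ to be chosen below, define $T$, $J$ and $\Delta$ by
\begin{equation}\label{param}
\begin{gathered}
2\gamma T^2+\kappa\alpha T^r=\log n+c_2\log\log n,\\
J=\big\lfloor T^{-c_1}e^{\alpha T^r/(1+s)}\big\rfloor,\qquad\Delta=\lambda e^{-2\alpha(T^2+1)^{r/2}}.
\end{gathered}
\end{equation}
Then $J\to\infty$, and $\Delta$ is of order $e^{-2\alpha T^r}$. Let $\mathbb P_0$ be the law of the sample under $\rho_0$, and let $\bar{\mathbb P}$ be the average of its laws under $\rho_\zeta$, $\zeta\in\{-1,1\}^J$. We shall arrange that, for large $n$ and uniformly in $\zeta$,
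\begin{gather}
\rho_0\text{ and }\rho_\zeta\text{ are states whose Wigner functions lie in }\A_s,\label{h1}\\
\|W_{\rho_\zeta}\|_2^2-\|W_{\rho_0}\|_2^2=(1+o(1))\Delta,\label{h2}\\
\chi^2(\bar{\mathbb P},\mathbb P_0)\to0 .\label{h3}
\end{gather}

Assume these conditions for the moment. Let $\Delta'$ be the minimum over $\zeta$ of the left side of \eqref{h2}, and put $x=\wh d_n^2-\|W_{\rho_0}\|_2^2$. Since $x^2+(\Delta'-x)_+^2\ge\Delta'^2/2$,
\begin{equation}\label{lecam}
\Rk(\wh d_n^2;\A_s)\ge\frac12\int x^2d\mathbb P_0+\frac12\int(\Delta'-x)_+^2d\bar{\mathbb P}\ge\frac{\Delta'^2}4\int\min(d\mathbb P_0,d\bar{\mathbb P}).
\end{equation}
The right side is $(1/4+o(1))\Delta^2$. If $r<2$, \eqref{shift} gives $\Delta\sim\lambda e^{-2\alpha T_n^r}$, and we let $\lambda\uparrow L-L_0$. If $r=2$, then $\Delta^2=c\,n^{-\beta}(\log n)^{-c_2\beta}$. This gives both lower bounds of Theorem \ref{th1}.

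\subsection{The density matrix $\rho_0$}

Fix a state $\sigma$ with $\|W_\sigma\|_{\alpha,r}^2<L-\lambda$ and $m_s(\sigma)<M$. If $s=0$, we take a thermal state. If $s>0$, we take a state close to the infimum defining $L_0$ and mix it with a small amount of the state in \eqref{slater}. For $R\ge1$, define the mixture of coherent states
$$\sigma_R=\int(G_\alpha*\omega_R)(z)\,|\psi_z\rangle\langle\psi_z|\,dz .$$
Its Wigner function is $G_{\alpha+1/4}*\omega_R$, and $m_s(\sigma_R)\le CR^s$. For a unit vector $\psi$ with Husimi function $H_\psi$, \eqref{coh} and \eqref{omega} give
\begin{equation}\label{sig}
\langle\psi,\sigma_R\psi\rangle=2\pi\int(G_\alpha*\omega_R)H_\psi\ge c\int\omega_RH_\psi .
\end{equation}
For $0<\theta<1/2$ we set
$$\rho_0=(1-\theta-\theta J^{-s})\,\sigma+\theta\sigma_1+\theta J^{-s}\sigma_J .$$
The component $\sigma_J$ will ensure positivity, and $\sigma_1$ will hide the perturbation. We have $|\wt W_{\rho_0}|\le\Upsilon:=|\wt W_\sigma|+2\theta\wt G_{\alpha+1/4}$, and $\Upsilon$ does not depend on $n$. We fix $\theta$ so small that
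\begin{equation}\label{room}
\frac1{4\pi^2}\int\Upsilon^2e^{2\alpha|w|^r}dw<L-\lambda,\qquad m_s(\sigma)+3\theta\sup_{R\ge1}R^{-s}m_s(\sigma_R)\le M .
\end{equation}

\subsection{Construction of $V_\zeta$ and properties of $\tau_\zeta$}

Let $g$ be a smooth real function with compact support in $(0,1)$, such that $\int g=0$ and $\int g^2=1$. Let $\Theta_\zeta$ be the smooth $\pi$-periodic function given on $[0,\pi]$ by
$$\Theta_\zeta(\phi)=\sum_{j=0}^{J-1}\zeta_j\,g(J\phi/\pi-j).$$
Put $A=\sqrt{4\pi\Delta}$ and define $V_\zeta$ by
$$\wt V_\zeta(te_\phi)=A\,g(t^2-T^2)\,\Theta_\zeta(\phi).$$
This is a smooth, real and even function on $\R^2$, supported in $T^2\le|w|^2\le T^2+1$. So $V_\zeta$ is a real Schwartz function. It is the Wigner function of a self-adjoint trace class operator $\tau_\zeta$ of trace $0$, and we set
$$\rho_\zeta=\rho_0+\tau_\zeta .$$
Since $\int_\R|t|g(t^2-T^2)^2dt=1$ and $\int_0^\pi\Theta_\zeta^2=\pi$, we have
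\begin{equation}\label{Vnorm}
\|V_\zeta\|_2^2=\Delta,\qquad\|V_\zeta\|_{\alpha,r}^2\le\lambda .
\end{equation}

\begin{lm}\label{pos}
There is a constant $c_0$, depending only on $k$, such that for all $\zeta$
$$-CT^{c_0}AJ\,\sigma_J\le\tau_\zeta\le CT^{c_0}AJ\,\sigma_J .$$
\end{lm}

\begin{proof}
In this proof the exponents $c$ depend only on $k$. In polar coordinates $\nabla^2=\partial_t^2+t^{-1}\partial_t+t^{-2}\partial_\phi^2$. Therefore
$$(1-J^{-2}\nabla^2)^k\,\wt V_\zeta(te_\phi)=A\sum_{j=0}^kg_j(t)\,J^{-2j}\Theta_\zeta^{(2j)}(\phi),$$
where the $g_j$ are smooth, supported in $T^2\le t^2\le T^2+1$, and bounded by $CT^c$ together with their first two derivatives. Put $F_j(x)=\int|t|g_j(t)e^{-itx}dt$. Two integrations by parts give $|F_j'(x)|\le CT^c/(1+x^2)$. By Fourier inversion,
$$\Big(1+\frac{|z|^2}{J^2}\Big)^kV_\zeta(z)=\frac A{4\pi^2}\sum_{j=0}^k\int_0^\pi J^{-2j}\Theta_\zeta^{(2j)}(\phi)\,F_j(z\cdot e_\phi)\,d\phi .$$
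Each function $J^{-2j}\Theta_\zeta^{(2j)}$ is bounded by $C$ and has integral zero over each of the $J$ consecutive intervals of length $\pi/J$. For $j=0$ this uses $\int g=0$. It therefore has a primitive which vanishes at $0$ and $\pi$ and is bounded by $C/J$. Also, $[0,\pi]$ splits into at most two intervals on which $\phi\mapsto z\cdot e_\phi$ is monotone. Integrating by parts in $\phi$, we bound each integral by $CJ^{-1}\|F_j'\|_1\le CT^c/J$. This proves
$$|V_\zeta|\le CT^cAJ\,\omega_J .$$

Now let $\psi$ be a unit vector, identified with its pure state, and let $T'=\sqrt{T^2+1}$. Then $\chi_{T'}=1$ on the support of $\wt V_\zeta$. By \eqref{moyal}, Lemma \ref{dom} and \eqref{omega},
$$|\langle\psi,\tau_\zeta\psi\rangle|=2\pi\Big|\int V_\zeta W_{\psi,T'}\Big|\le CT^{c_0}AJ\int(\omega*\omega_J)H_\psi\le CT^{c_0}AJ\int\omega_JH_\psi .$$
We conclude with \eqref{sig}.
\end{proof}

We now choose $c_1=c_0+1$ and $c_2=4k+c_1$.

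\subsection{Proof of conditions \eqref{h1}, \eqref{h2} and \eqref{h3}}

\paragraph{Proof of \eqref{h1}}
Since $A\le Ce^{-\alpha T^r}$, \eqref{param} gives $T^{c_0}AJ^{1+s}\le C/T\to0$. By Lemma \ref{pos}, $\pm\tau_\zeta\le\theta J^{-s}\sigma_J$ for large $n$. So $\rho_\zeta$ is positive, and it has trace one. Both $\rho_0$ and $\rho_\zeta$ are bounded above by $\sigma+\theta\sigma_1+2\theta J^{-s}\sigma_J$. By \eqref{coh} and \eqref{room}, they satisfy the moment condition.

Put
$$\iota_T^2=\frac1{4\pi^2}\int_{|w|\ge T}\Upsilon^2e^{2\alpha|w|^r}dw,$$
which tends to $0$. By \eqref{Vnorm} and the Cauchy--Schwarz inequality on the support of $\wt V_\zeta$,
$$\|W_{\rho_\zeta}\|_{\alpha,r}^2\le\frac1{4\pi^2}\int\Upsilon^2e^{2\alpha|w|^r}dw+2\iota_T\sqrt\lambda+\lambda .$$
By \eqref{room}, this is less than $L$ for large $n$, and so is $\|W_{\rho_0}\|_{\alpha,r}^2$.

\paragraph{Proof of \eqref{h2}}
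The difference in \eqref{h2} equals $\Delta+2\int W_{\rho_0}V_\zeta$. By Plancherel's formula,
$$\Big|\int W_{\rho_0}V_\zeta\Big|\le\iota_Te^{-\alpha T^r}\sqrt\Delta=o(\Delta).$$

\paragraph{Proof of \eqref{h3}}
Let $p_0$ and $p_\zeta$ be the densities of $(Z_1,\Phi_1)$ under $\rho_0$ and $\rho_\zeta$, with respect to $dx\,d\phi/\pi$. Under $\sigma_1$, the conditional density of $Z_1$ is a marginal of $G_{\gamma+\alpha+1/4}*\omega\ge c\,\omega$. Hence $p_0(x,\phi)\ge c(1+x^2)^{-k}$. By \eqref{cf},
$$p_\zeta(x,\phi)-p_0(x,\phi)=A\,\Theta_\zeta(\phi)\,y(x),\qquad y(x)=\frac1{2\pi}\int g(t^2-T^2)e^{-\gamma t^2}e^{-itx}dt .$$
Plancherel's formula gives
$$\int(1+x^2)^ky(x)^2dx\le C\sum_{j=0}^k\big\|\partial_t^j[g(t^2-T^2)e^{-\gamma t^2}]\big\|_2^2\le CT^{2k}e^{-2\gamma T^2}.$$
Therefore, for $0\le j<J$,
$$a_j:=\frac{A^2}\pi\int_0^\pi\!\!\int\frac{g(J\phi/\pi-j)^2\,y(x)^2}{p_0(x,\phi)}\,dx\,d\phi\le\frac{CT^{2k}}J\,e^{-2\gamma T^2-2\alpha T^r}.$$
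The functions $g(J\phi/\pi-j)$ have disjoint supports, so the nonnegative integral $\int p_\zeta p_{\zeta'}/p_0$ equals $1+\sum_j\zeta_j\zeta_j'a_j$. Averaging over independent uniform $\zeta$ and $\zeta'$, we get
$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\E_{\zeta,\zeta'}\Big(1+\sum_j\zeta_j\zeta_j'a_j\Big)^n\le\prod_j\cosh(na_j)\le\exp\Big(\frac{n^2}2\sum_ja_j^2\Big).$$
Finally, since $2\kappa=4+1/(1+s)$, \eqref{param} yields
$$n^2\sum_ja_j^2\le CT^{4k+c_1}n^2e^{-4\gamma T^2-2\kappa\alpha T^r}=CT^{4k+c_1}(\log n)^{-2c_2}\to0 .$$
This completes the proof of Theorem \ref{th1}. \qed

\subsection{Lower bounds in Theorems \ref{th2} and \ref{th3}}

\paragraph{Theorem \ref{th2}}
Let $\sigma$ satisfy \eqref{slater}, and let $\sigma'\ne\sigma$ be a thermal state with $\|W_{\sigma'}\|_{\alpha,2}<\infty$. The Wigner functions of the states $(1-x)\sigma+x\sigma'$ lie in $\A_s$ for all small $x>0$. Along this segment $d^2$ is a polynomial of degree exactly $2$ in $x$, so we can fix a small $x>0$ at which its derivative is not zero. For one observation, the $\chi^2$ divergence of the law at $x+y$ from the law at $x$ is at most $y^2/(x(1-x))$. Take $y=cn^{-1/2}$ with $c$ small. The two laws of the sample are then at total variation distance at most $1/2$. Inequality \eqref{lecam}, applied to these two states, gives $\Rk_n^*(\A_s)\ge c/n$. \qed

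\paragraph{Theorem \ref{th3}, part 2}
Here $\sigma$ is thermal and $r<2$, so $\Upsilon$ has Gaussian decay and $W_{\rho_0}\in\A(2\alpha,r,L')$ for some $L'$ independent of $n$. By Theorem \ref{th1}, the minimax risk of that class is $e^{-(8+o(1))\alpha T_n^r}=o(\Delta^2)$. Hence $(\wh d_n^2-\|W_{\rho_0}\|_2^2)/\Delta\to0$ in $\mathbb P_0$-probability. By \eqref{h3}, the same holds in $\bar{\mathbb P}$-probability. By \eqref{h2}, the average over $\zeta$ of the risk at $\rho_\zeta$ is then at least $(1-o(1))\Delta^2$. Letting $\lambda\uparrow L$ finishes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ABM} J.-M. Aubry, C. Butucea and K. Meziani. State estimation in quantum homodyne tomography with noisy data. \emph{Inverse Problems} 25, 015003, 2009.

\bibitem{BR} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393, 1988.

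\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375, 2005.

\bibitem{But} C. Butucea. Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35, 1907--1930, 2007.

\bibitem{BGA} C. Butucea, M. Gu\c{t}\u{a} and L. Artiles. Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. \emph{Ann. Statist.} 35, 465--494, 2007.

\bibitem{BT} C. Butucea and A. B. Tsybakov. Sharp optimality in density deconvolution with dominating bias, I and II. \emph{Theory Probab. Appl.} 52, 2007--2008. arXiv:math/0409471.

\bibitem{CL} T. T. Cai and M. G. Low. Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33, 2930--2956, 2005.

\bibitem{Cor} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.} 99, 1--22, 1977.

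\bibitem{DN} D. L. Donoho and M. Nussbaum. Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity} 6, 290--323, 1990.

\bibitem{Fol} G. B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\bibitem{Gro} K. Gr\"ochenig. Time-frequency analysis of Sj\"ostrand's class. \emph{Rev. Mat. Iberoam.} 22, 703--724, 2006.

\bibitem{ISS} Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax nonparametric testing in a problem related to the Radon transform. arXiv:1103.3442, 2011.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.

\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338, 2000.

\bibitem{Leo} U. Leonhardt. \emph{Measuring the Quantum State of Light}. Cambridge University Press, 1997.

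\bibitem{LMP} K. Lounici, K. Meziani and G. Peyr\'e. Adaptive sup-norm estimation of the Wigner function in noisy quantum homodyne tomography. \emph{Ann. Statist.} 46, 1318--1351, 2018.

\bibitem{Mez} K. M\'eziani. Nonparametric estimation of the purity of a quantum state in quantum homodyne tomography with noisy data. arXiv:math/0611512, 2006.

\bibitem{Mez08} K. Meziani. Nonparametric goodness-of fit testing in quantum homodyne tomography with noisy data. \emph{Electron. J. Stat.} 2, 1195--1223, 2008.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OM} V. A. Orlov and L. A. Markovich. Optimal nonparametric estimation of phase-space representations for non-Gaussian continuous variable quantum states. arXiv:2608.22379, 2026.

\end{thebibliography}

\end{document}
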